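\documentclass[12pt]{iopart}
\usepackage{iopams}

\begin{document}

\title[Perfect adiabatic passage with a single monotonic sweep]{Perfect adiabatic passage for every duration above $2\pi/\Omega$ with a single unbounded monotonic sweep}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this article we study how the error of adiabatic passage depends on the duration when a fixed detuning profile is stretched in time, in a two-level system with constant transverse field $\Omega$. The Roland-Cerf protocol and its ``on-off'' modifications are perfect only at isolated durations. Here we show that, if the detuning may diverge at the two ends, there is a continuous monotonic profile whose error is exactly zero for every duration $t\geq 2\pi/\Omega$, twice the quantum speed limit. For monotonic profiles the divergence is necessary, and the threshold cannot be smaller than $7\pi/(6\Omega)$. The construction realizes the Fourier transform of any probability distribution of finite nonzero variance as the exact error amplitude of a monotonic sweep. When the detuning is confined to a finite symmetric range, we find the exact minimum of the worst error over all slower runs at a given rescaled duration, and show that a monotonic sweep attains it. If the range contains $\pm\Omega$, the shortest duration beyond which the error stays below $\varepsilon\leq1/4$ is of order $1/\Omega+\ln(1/\varepsilon)/g_m$, where $g_m$ is the largest gap. For adiabatic search of one item among $N$, this order is $\sqrt N+\ln(1/\varepsilon)$.
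\end{abstract}

\section{Introduction}

Adiabatic passage (AP) is a standard way to invert a two-level system \cite{Vitanov01}. In its simplest form the transverse field $\Omega$ is fixed and the detuning is swept monotonically through resonance, a setting which also underlies fast controlled-phase gates \cite{Martinis14} and adiabatic quantum search \cite{Roland02}. Much of its appeal is that it needs no timing: any sufficiently slow run works. In the usual schemes, however, it works only approximately. In the solvable Landau-Zener and Allen-Eberly models \cite{Zener32,Allen75} the error decreases exponentially as the sweep is slowed down, and vanishes at most at isolated speeds.

Several methods remove the error at one chosen duration. The fastest inversion takes time $\pi/\Omega$ \cite{Hegerfeldt13}, and nonlinear sweeps with perfect fidelity can be obtained by inverse engineering \cite{Garanin02}. Other methods make the error small for all long durations. Martinis and Geller \cite{Martinis14} observed that, to first order, the error amplitude is the Fourier transform of the rate of change of the field angle in a rescaled time, and chose this rate as a window function. Within the same approximation, Ding {\it et al.} \cite{Ding24} used Chebyshev windows to seek the shortest gate whose error stays below a threshold in all slower runs. For adiabatic search, Ref. \cite{Rezakhani10} describes an exponential regime followed by a polynomial tail, while smooth versions of the Roland-Cerf (RC) schedule give near-exponential suppression \cite{Schmidhuber26}.

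Stefanatos and Paspalakis \cite{SP1,SP2} modulated the local adiabaticity parameter of the RC protocol and obtained perfect AP, with a continuous monotonic detuning, for each duration above $\pi/\Omega$. Each duration requires its own profile, and the error returns when that profile is run more slowly. In the present work we ask whether the quantifiers can be exchanged: \emph{is there one monotonic profile which is perfect for all durations above a threshold?} We show that there is, with threshold $2\pi/\Omega$, provided that the detuning may diverge at the ends. To our knowledge, no sweep of finite duration with this property has been reported. The solution uses both clocks of Ref. \cite{SP1}, since it is infinitely long in the rescaled time and short in the original time. The same method gives the exact Chebyshev optimum for a finite symmetric detuning range, and shows that the price of accuracy is then set by the largest gap rather than the smallest.

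Our tool is the Shinnar-Le Roux recursion of magnetic resonance \cite{Pauly91}, a discrete form of inverse scattering \cite{Epstein04} which is also studied as the $SU(2)$ nonlinear Fourier transform \cite{Alexis24,Alexis26}. By itself it does not guarantee that the field turns in one direction, or even that its angle stays in the range accessible with detuning control. We add control of the signs, and a relation between the original time and the variance of the window.

The article is organized as follows. In Sec. \ref{sec:model} we describe stretched sweeps in the adiabatic frame. In Sec. \ref{sec:stair} we construct monotonic staircases with prescribed error, and in Sec. \ref{sec:window} we pass to general windows and compute the duration. Sec. \ref{sec:perfect} presents the perfect sweep and Sec. \ref{sec:finite} treats a finite detuning range. Sec. \ref{sec:conclusion} contains our conclusions.

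\section{Stretched sweeps for a two-level system with detuning control}
\label{sec:model}

The Hamiltonian is ($\hbar=1$)
\begin{equation}
H(t)=\frac{\Delta(t)}{2}\sigma_z+\frac{\Omega}{2}\sigma_x,\qquad \cot\theta=\frac{\Delta}{\Omega},
\end{equation}
with gap $\Omega/\sin\theta$ and eigenvectors $|\phi_+\rangle=(\cos\frac\theta2,\sin\frac\theta2)^T$, $|\phi_-\rangle=(\sin\frac\theta2,-\cos\frac\theta2)^T$. Throughout, the detuning range is symmetric, $|\Delta|\leq\Delta_m$ with $0<\Delta_m\leq\infty$. The final and initial angles are given by $\cot\theta_f=\Delta_m/\Omega$ and $\theta_i=\pi-\theta_f$, and the largest gap is $g_m=\Omega/\sin\theta_f$.

A \emph{sweep} is a measurable, locally bounded function $\Delta(t)$ in this range, defined for $0<t<t_0<\infty$. It is \emph{monotonic} if $\Delta$ is nondecreasing. Jumps are allowed, also at the two ends, and we call the sweep \emph{continuous} if $\theta(t)$ goes continuously from $\theta_i$ to $\theta_f$. The stretched sweep $\Delta(t/\xi)$ has duration $\xi t_0$ and is equivalent to evolving with $\xi H(t)$ for time $t_0$. Its error $P(\xi)$ is the final population of $|\phi_-(\theta_f)\rangle$ when the system starts in $|\phi_+(\theta_i)\rangle$.

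We call the sweep \emph{complete} if $\Delta_m=\infty$, so that $\theta_f=0$. Then $P$ is the probability of remaining in the initial bare state. It is well defined even if $\Delta$ diverges at the ends, because the equations in the interaction picture with respect to $\Delta\sigma_z/2$ have bounded coefficients.

As in Refs. \cite{Martinis14,SP1}, we use the rescaled time $d\tau=\Omega\,dt/\sin\theta$. For a monotonic sweep we take as independent variable
\begin{equation}
\alpha=\frac{\theta_i-\theta}{2},\qquad 0<\alpha<\alpha_f=\frac{\pi}{2}-\theta_f ,
\end{equation}
and describe the sweep by the nondecreasing function $\tau(\alpha)$. A jump of this function is a pause of the field, and an interval on which it is constant is a jump of the field. Pauses at $\theta_i$ or $\theta_f$ only change phases and are discarded. Conversely, a nondecreasing function $\tau(\alpha)$ defines a monotonic sweep whenever
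\begin{equation}
\label{duration}
\Omega t_0=\int\sin\theta\,d\tau<\infty .
\end{equation}
For a complete sweep, $\tau(\alpha)$ may be unbounded at both ends.

Writing $|\psi\rangle=e^{-i\xi\tau/2}A|\phi_+\rangle-e^{i\xi\tau/2}B|\phi_-\rangle$, the Schr\"odinger equation becomes
\begin{equation}
\label{AB}
\frac{dA}{d\alpha}=-e^{i\xi\tau(\alpha)}B,\qquad \frac{dB}{d\alpha}=e^{-i\xi\tau(\alpha)}A,
\end{equation}
with $(A,B)=(1,0)$ at $\alpha=0$. This holds for every monotonic sweep: if the graph of $\tau(\alpha)$, with its jumps filled in, is parametrized by $\tau+\alpha$, all quantities are locally Lipschitz and the chain rule applies. Iterating Eq. (\ref{AB}), we find $P(\xi)=|B(\xi)|^2$ with
\begin{equation}
\label{series}
\fl B(\xi)=\sum_{k=0}^\infty(-1)^k\int_{0<x_1<\cdots<x_{2k+1}<\alpha_f}e^{-i\xi[\tau(x_1)-\tau(x_2)+\cdots+\tau(x_{2k+1})]}\,dx_1\cdots dx_{2k+1}.
\end{equation}
The $k$th term is bounded by $\alpha_f^{2k+1}/(2k+1)!$. Thus $B$ is the Fourier transform of a finite signed measure $\mu$, and $B(0)=\sin\alpha_f=\cos\theta_f$. The first term is the window approximation of Ref. \cite{Martinis14}.

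As an introductory example consider the RC protocol, for which $u=-d\theta/d\tau$ is constant. For a run of duration $t$ one has $u=2\cos\theta_f/(\Omega t)$ and the error is \cite{SP1}
\begin{equation}
\label{RC}
\frac{u^2}{1+u^2}\sin^2\left(\frac{\theta_i-\theta_f}{2u}\sqrt{1+u^2}\right).
\end{equation}
It vanishes at a sequence of resonances, while its envelope decays only as $t^{-2}$. The zeros are isolated for every ``on-off'' sequence of finite rescaled duration as well, since $B$ is then an entire function with $B(0)\neq0$.

\section{Monotonic staircases with prescribed error}
\label{sec:stair}

Consider a sweep in which the field angle drops by $2\alpha_n$ at the rescaled times $nh$, $n=0,\ldots,M$, and is constant in between. With $z=e^{-i\xi h}$, Eq. (\ref{AB}) gives
\begin{equation}
\label{recursion}
\eqalign{A_n=A_{n-1}\cos\alpha_n-z^{-n}B_{n-1}\sin\alpha_n,\cr
B_n=B_{n-1}\cos\alpha_n+z^{n}A_{n-1}\sin\alpha_n,}
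\end{equation}
starting from $A_{-1}=1$, $B_{-1}=0$. In this section we show that \emph{every polynomial $B(z)$ of degree at most $M$, with nonnegative coefficients and $B(1)\leq1$, equals $B_M$ for some angles $\alpha_n\geq0$ with $\sum_n\alpha_n=\arcsin B(1)$.}

We call a pair of real Laurent polynomials
\begin{equation}
A(z)=\sum_{k=0}^nq_kz^{-k},\qquad B(z)=\sum_{k=0}^np_kz^k
\end{equation}
\emph{admissible of order $n$} if it has the following properties:
\begin{itemize}
\item $|A|^2+|B|^2=1$ on the unit circle;
\item $p_k\geq0$ for all $k$;
\item $A(1)>0$, and $A$ has no zeros in $|z|\geq1$, including $z=\infty$.
\end{itemize}
Then $q_0>0$, and $(A(1),B(1))=(\cos\Theta,\sin\Theta)$ for some $0\leq\Theta<\pi/2$. On the unit circle $|B|\leq B(1)<1$. Conversely, if $B$ has nonnegative coefficients and $B(1)<1$, the Fej\'er-Riesz factorization of the positive function $1-|B|^2$ provides an admissible partner $A$.

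We first show that $q_k\leq0$ for $k\geq1$, by an argument familiar from the Wiener-Hopf factorization for random walks \cite{Feller71}. On the unit circle
\begin{equation}
-\ln|A(z)|^2=\sum_{j\geq1}\frac{[B(z)B(1/z)]^j}{j}=\sum_{k=-\infty}^{\infty}c_kz^k,
\end{equation}
where the $c_k$ are nonnegative and summable. Since $\ln A(1/z)$ is analytic in the closed unit disk, it follows that
\begin{equation}
\frac{1}{A(1/z)}=\exp\left(\frac{c_0}{2}+\sum_{k\geq1}c_kz^k\right),
\end{equation}
which is a power series with nonnegative summable coefficients. Now write
\begin{equation}
A(z)=\frac{1}{A(1/z)}-\frac{B(z)B(1/z)}{A(1/z)}.
\end{equation}
The first term contains no negative powers of $z$, and the subtracted term has nonnegative coefficients. Hence $q_k\leq0$ for $k\geq1$.

Next we undo the last jump. Define $0\leq\alpha_n<\pi/2$ by $\tan\alpha_n=p_n/q_0$, and for $0\leq\kappa\leq\alpha_n$ let
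\begin{equation}
A^\kappa=A\cos\kappa+z^{-n}B\sin\kappa,\qquad B^\kappa=B\cos\kappa-z^nA\sin\kappa .
\end{equation}
This pair still satisfies $|A^\kappa|^2+|B^\kappa|^2=1$ on the circle. The coefficients of $B^\kappa$ are $p_k\cos\kappa-q_{n-k}\sin\kappa$. They are nonnegative for $k<n$ by the previous paragraph, and for $k=n$ by the choice of $\alpha_n$. Moreover, $A^\kappa(1)=\cos(\Theta-\kappa)>0$ and $B^\kappa(1)=\sin(\Theta-\kappa)<1$. Therefore $|B^\kappa|<1$ on the circle, and $A^\kappa$ does not vanish there for any $\kappa$ in the interval. By the argument principle, applied in the variable $1/z$, no zero of $A^\kappa$ can enter $|z|\geq1$ as $\kappa$ increases from zero. The pair thus remains admissible.

At $\kappa=\alpha_n$ the coefficient of $z^n$ in $B^\kappa$ vanishes. If $n\geq1$, the coefficient of $z^{-n}$ in $|A^\kappa|^2+|B^\kappa|^2=1$ shows that $A^\kappa$ loses its last coefficient too. We obtain an admissible pair of order $n-1$, related to $(A,B)$ by Eq. (\ref{recursion}), with $\Theta$ replaced by $\Theta-\alpha_n\geq0$. If $n=0$ we obtain the pair $(1,0)$. Induction proves the claim for $B(1)<1$. For $B(1)=1$ we apply it to $\rho B$ and let $\rho\uparrow1$ along a sequence for which the finitely many angles converge.

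For example, $B=(1+z)^2/4$ is produced by the angles $\pi/8,\pi/4,\pi/8$. This is the complete sweep with $\Delta=-\Omega$ during the first half and $\Delta=\Omega$ during the second. Its error at duration $t$ is $\cos^4[\Omega t/(2\sqrt2)]$.

\section{General windows and the duration in the original time}
\label{sec:window}

By a \emph{window} we mean a probability distribution $w$ on the real line with variance $0<\sigma^2<\infty$. We write $\hat w(\xi)=\int e^{-i\xi x}dw(x)$, so that $|\hat w(\xi)|^2=1-\sigma^2\xi^2+o(\xi^2)$ as $\xi\to0$.

\medskip\noindent{\bf Result 1.} \emph{For every window $w$ there is a complete monotonic sweep with}
\begin{equation}
\label{complete}
P(\xi)=|\hat w(\xi)|^2\quad(\xi>0),\qquad t_0=\frac{2\sigma}{\Omega}.
\end{equation}
\emph{If $\Delta_m<\infty$ and $w$ is supported in an interval of length $T$, there is a monotonic sweep of rescaled duration at most $T$ with}
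\begin{equation}
\label{bounded}
P(\xi)=\cos^2\theta_f\,|\hat w(\xi)|^2\quad(\xi>0),\qquad t_0\leq\frac{2\sigma}{\Omega}+\frac{T}{g_m}.
\end{equation}
\emph{In both cases the sweep is continuous if $w$ has no atoms.}
\medskip

We begin by showing that the relations for $t_0$ follow from those for $P$, by expansion at small $\xi$. For a complete sweep let $\Phi(t)=\int_{t_0/2}^t\Delta\,dt'$, which is finite for $0<t<t_0$. In the interaction picture the two bare states are coupled by $\xi\Omega e^{\pm i\xi\Phi}/2$. The modulus of the transfer amplitude is therefore $(\xi\Omega/2)|\int_0^{t_0}e^{i\xi\Phi}dt|+O(\xi^3)$, and dominated convergence gives
\begin{equation}
\label{small}
P(\xi)=1-\left(\frac{\xi\Omega t_0}{2}\right)^2+o(\xi^2).
\end{equation}
Thus $P=|\hat w|^2$ forces $\Omega t_0=2\sigma$.

For a finite range we use the Bloch equation in the original frame, $d\bi{s}/d\tau=\xi\,\bi{n}\times\bi{s}$, with $\bi{n}=(\sin\theta,0,\cos\theta)$. The error is $(1-\bi{n}_f\cdot\bi{s})/2$ at the final time. All vectors $\bi{n}$ are coplanar, so the first order in $\xi$ vanishes, and the second order gives
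\begin{equation}
\fl P(\xi)=\cos^2\theta_f-\frac{\xi^2}{2}\int_{\tau_1<\tau_2}\sin[\theta_i-\theta(\tau_1)]\sin[\theta(\tau_2)-\theta_f]\,d\tau_1d\tau_2+O(\xi^3).
\end{equation}
If $P=\cos^2\theta_f|\hat w|^2$, the double integral equals $2\sigma^2\cos^2\theta_f$. Since $|\cos\theta|\leq\cos\theta_f$, both $\sin(\theta_i-\theta)$ and $\sin(\theta-\theta_f)$ are at least $\cos\theta_f(\sin\theta-\sin\theta_f)\geq0$. Hence
\begin{equation}
\int(\sin\theta-\sin\theta_f)\,d\tau\leq2\sigma ,
\end{equation}
and Eq. (\ref{duration}) gives the bound on $t_0$ in Eq. (\ref{bounded}).

We now construct the sweeps. Choose windows $w_j$, each supported on finitely many equally spaced points, which converge weakly to $w$ and satisfy $\sigma_j\to\sigma$. They are obtained by truncating and rounding $w$. Translating a window does not change $|\hat w|$, so Sec. \ref{sec:stair} provides nondecreasing step functions $\tau_j(\alpha)$ on $(0,\alpha_f)$ with $|B_j|=\cos\theta_f|\hat w_j|$. For a finite range we take all $w_j$ in $[0,T]$, so that $0\leq\tau_j\leq T$. For a complete sweep we shift the origin of time so that $\tau_j(\pi/4)=0$, which changes $B_j$ only by a phase. In this case $\sin\theta=\sin2\alpha$, and Eqs. (\ref{duration}), (\ref{small}) give
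\begin{equation}
|\tau_j(\alpha)|\sin2\alpha\leq\int\sin2\alpha'\,d\tau_j(\alpha')=2\sigma_j .
\end{equation}
In both cases the $\tau_j$ are locally uniformly bounded. By Helly's selection theorem, a subsequence converges pointwise to a finite nondecreasing function $\tau(\alpha)$. Dominated convergence in Eq. (\ref{series}) gives $|B|=\cos\theta_f|\hat w|$. For a finite range $0\leq\tau\leq T$. For a complete sweep the measures $d\tau_j$ converge vaguely on $(0,\pi/2)$, so $\int\sin2\alpha\,d\tau\leq2\sigma$. The limit is therefore a sweep of finite duration, and the relations for $t_0$ derived above apply to it.

It remains to prove continuity. Let $E$ be the union of the open intervals on which $\tau(\alpha)$ is constant, so that $2|E|$ is the sum of all the jumps of $\theta$. In Eq. (\ref{series}), the points with all $x_l\in E$ contribute a purely atomic measure to $\mu$, of total mass
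\begin{equation}
\sum_{k\geq0}(-1)^k\frac{|E|^{2k+1}}{(2k+1)!}=\sin|E| .
\end{equation}
The remaining points contribute no atoms, by Fubini's theorem, because every level set of $\tau$ has measure zero outside $E$. Now $|B|^2$ is the transform of the convolution of $\mu$ with its reflection, and the total mass of the atomic part is multiplicative under convolution. Comparison with $\cos^2\theta_f|\hat w|^2$ gives
\begin{equation}
\label{jumps}
\sin|E|=\cos\theta_f\sum_xw(\{x\}).
\end{equation}
If $w$ has no atoms, then $|E|=0$ and $\theta$ has no jumps. This completes the proof of Result 1.

\section{Perfect passage for all durations above a threshold}
\label{sec:perfect}

According to Eq. (\ref{complete}), the error at duration $t$ can be made exactly $|\hat w(\Omega t/2)|^2$ for any window of unit variance. Two equal atoms give the Rabi formula $\cos^2(\Omega t/2)$, and a Gaussian gives $e^{-\Omega^2t^2/4}$. To make the error vanish beyond a finite duration we choose the window of Bohman \cite{Bohman60}, with density
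\begin{equation}
\label{bohman}
w_B(x)=\frac{4\pi\cos^2(x/2)}{(\pi^2-x^2)^2}.
\end{equation}
Its transform is the autocorrelation of the function equal to $\sqrt2\cos\pi\xi$ for $|\xi|\leq1/2$ and zero elsewhere. Thus $\hat w_B$ is nonnegative, vanishes for $|\xi|\geq1$, and equals
\begin{equation}
\hat w_B(\xi)=(1-|\xi|)\cos\pi\xi+\frac{\sin\pi|\xi|}{\pi}
\end{equation}
for $|\xi|\leq1$. The variance is $-\hat w_B''(0)=\pi^2$, so Result 1 gives $t_0=2\pi/\Omega$ and the following statement.

\medskip\noindent{\bf Result 2.} \emph{There is a complete, continuous, monotonic sweep whose error at duration $t\leq2\pi/\Omega$ is}
\begin{equation}
\left[\left(1-\frac{\Omega t}{2\pi}\right)\cos\frac{\Omega t}{2}+\frac{1}{\pi}\sin\frac{\Omega t}{2}\right]^2,
\end{equation}
\emph{and whose error is exactly zero at every duration $t\geq2\pi/\Omega$.}
\medskip

Since $\hat w_B'(\xi)=-\pi(1-\xi)\sin\pi\xi\leq0$ on $[0,1]$, slowing this sweep down never increases the error. The profile is a limit of the staircases of Sec. \ref{sec:stair}; we do not have a closed formula for it.

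The detuning of this sweep diverges at both ends, and its threshold exceeds the speed limit $\pi/\Omega$. Neither feature can be avoided.

\medskip\noindent{\bf Result 3.} \emph{If a monotonic sweep is perfect for all durations in an interval $[t_0,t_0']$, $t_0'>t_0$, then its detuning is nonintegrable at both ends, and}
\begin{equation}
\label{lower}
t_0\geq\frac{7\pi}{6\Omega}.
\end{equation}
\medskip

For the first assertion, observe that the alternating sum in Eq. (\ref{series}) lies between $\tau(x_1)$ and $\tau(x_{2k+1})$. If $\Delta$ is integrable at one end, then $\tau$ is bounded at that end and $\mu$ is supported on a half-line. In that case $B(\xi)$ extends analytically to a half-plane and is continuous up to the real axis. If it vanished on an interval, it would vanish identically by Schwarz reflection, contrary to $B(0)=\cos\theta_f$. Inequality (\ref{lower}) is proved in the appendix.

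The best threshold for monotonic sweeps thus lies between $7\pi/(6\Omega)$ and $2\pi/\Omega$, and we have not determined it. Bohman showed that $\pi^2$ is the least variance of a distribution whose transform vanishes for $|\xi|\geq1$ \cite{Bohman60}, so no other window improves on Result 2.

\section{Optimal sweeps for a finite detuning range}
\label{sec:finite}

For $\Delta_m<\infty$ we minimize the worst error over all slower runs, first at fixed rescaled duration.

\medskip\noindent{\bf Result 4.} \emph{Among all sweeps in a finite symmetric range, monotonic or not, with rescaled duration at most $T$,}
\begin{equation}
\label{minimax}
\min\,\sup_{\xi\geq1}P(\xi)=\frac{\cos^2\theta_f}{\cosh^2(T/2)},
\end{equation}
\emph{and the minimum is attained by a monotonic sweep with jumps.}
\medskip

The lower bound is the classical Chebyshev argument, applied to the exact amplitude. Let $U_\xi$ be the propagator of $\xi H(t)$ and put $f(\xi)=\langle\phi_-(\theta_f)|U_\xi|\phi_+(\theta_i)\rangle$. This function is entire, with $|f(\xi)|\leq e^{|\xi|T/2}$ and $f(0)=-\cos\theta_f$. Since $H$ is real, the even function $F(\xi)=[f(\xi)+f(-\xi)]/2$ equals $\mathrm{Re}\,f$ on the real axis. If $P\leq\varepsilon$ for $\xi\geq1$, then $F(\sqrt{k^2+1})$ is an entire function of $k$, of exponential type at most $T/2$, which is real and bounded by $\sqrt\varepsilon$ for real $k$. The inequality of Duffin and Schaeffer \cite[Sec. 6.2]{Boas54} states that such a function is bounded by $\sqrt\varepsilon\cosh(T\,\mathrm{Im}\,k/2)$ in the whole plane. At $k=i$ it gives $\cos\theta_f\leq\sqrt\varepsilon\cosh(T/2)$.

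For the construction we use the transform of the Kaiser window \cite{Kaiser80},
\begin{equation}
\label{kaiser}
\int_{-L}^LI_0\left(\eta\sqrt{L^2-x^2}\right)e^{-i\xi x}dx=\frac{2\sin\left(L\sqrt{\xi^2-\eta^2}\right)}{\sqrt{\xi^2-\eta^2}},
\end{equation}
where $I_0$ is the modified Bessel function. Differentiating with respect to $L$, at $\eta=1$ and $L=T/2$, shows that
\begin{equation}
\hat w(\xi)=\frac{\cos\left(L\sqrt{\xi^2-1}\right)}{\cosh L}
\end{equation}
is the transform of a probability distribution on $[-L,L]$, with atoms at the two ends. This is the continuous Dolph-Chebyshev window \cite{Dolph46,Maas54}. Result 1 turns it into a monotonic sweep which attains Eq. (\ref{minimax}), and which has jumps by Eq. (\ref{jumps}).

We now return to the original time. For $0<\varepsilon<\cos^2\theta_f$, let $t_\varepsilon$ be the infimum of $t_0$ over all sweeps in the range with $P(\xi)\leq\varepsilon$ for every $\xi\geq1$. Put $T_\varepsilon=2\cosh^{-1}(\cos\theta_f/\sqrt\varepsilon)$. The rescaled duration of any sweep is at most $g_mt_0$, and the Dolph-Chebyshev window has variance $L\tanh L\leq T/2$. Results 1 and 4 therefore give
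\begin{equation}
\label{sandwich}
\frac{T_\varepsilon}{g_m}\leq t_\varepsilon\leq\frac{T_\varepsilon}{g_m}+\frac{\sqrt{2T_\varepsilon}}{\Omega}.
\end{equation}
For a fixed range it follows that $t_\varepsilon\sim\ln(1/\varepsilon)/g_m$ as $\varepsilon\to0$, with leading constant exactly one.

As an example take $\Delta_m=10\Omega$, the range used in Refs. \cite{Martinis14,SP1}, and $\varepsilon=10^{-8}$. Then $T_\varepsilon\approx19.8$, and one monotonic sweep keeps the error below $\varepsilon$ for all durations above $8.3/\Omega$. The RC envelope in Eq. (\ref{RC}) reaches this level only at about $2\times10^4/\Omega$.

For a wide range we can do better, with a continuous sweep, by tapering the Bohman window. Fix $0<\eta<1$ and $\Lambda\geq1$, and put $L=\Lambda/\eta$. Let $K(x)$ be the Kaiser window of Eq. (\ref{kaiser}), extended by zero, and let
\begin{equation}
y(x)=w_B((1-\eta)x),\qquad w(x)=\frac{y(x)K(x)}{Z},
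\end{equation}
where $Z$ normalizes the density. Since $K$ is even and nonincreasing in $|x|$, it is negatively correlated with $x^2$ under the weight $y$. Hence $\sigma\leq\pi/(1-\eta)$.

The transform $\hat y$ is nonnegative and supported in $|\nu|\leq1-\eta$, while $|\hat K(\nu)|\leq2L$ for $|\nu|\geq\eta$. For $\xi\geq1$ we obtain
\begin{equation}
Z|\hat w(\xi)|\leq\frac{1}{2\pi}\int\hat y(\nu)|\hat K(\xi-\nu)|\,d\nu\leq2Ly(0).
\end{equation}
On $|x|\leq1$ we have $y(x)\geq y(0)\cos^2(1/2)\geq3y(0)/4$ and $K(x)\geq I_0(\Lambda-1)$, so $Z\geq3y(0)I_0(\Lambda-1)/2$. Result 1 now provides a continuous monotonic sweep with
\begin{equation}
\label{tapered}
t_0\leq\frac{2\pi}{(1-\eta)\Omega}+\frac{2\Lambda}{\eta g_m},\qquad
\sup_{\xi\geq1}P(\xi)\leq\left[\frac{4\Lambda}{3\eta I_0(\Lambda-1)}\right]^2 .
\end{equation}
Recall that $I_0(x)\sim e^x/\sqrt{2\pi x}$. Taking $\Lambda$ to be a small multiple of $g_m/\Omega$, we see that Result 2 survives at a large finite range, with a slightly higher threshold and an error exponentially small in $\Delta_m/\Omega$. Taking instead $\Lambda$ to be a multiple of $\ln(1/\varepsilon)$, we obtain the upper bound in the following statement.

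\medskip\noindent{\bf Result 5.} \emph{For each $0<\eta<1$ there is a constant $C_\eta$, depending only on $\eta$, such that for $\Omega\leq\Delta_m<\infty$ and $0<\varepsilon\leq1/4$}
\begin{equation}
\max\left\{\frac{\pi}{6\Omega},\frac{\ln(1/\varepsilon)}{2g_m}\right\}\leq t_\varepsilon\leq\frac{2\pi}{(1-\eta)\Omega}+C_\eta\frac{\ln(1/\varepsilon)}{g_m}.
\end{equation}
\emph{The upper bound is achieved by a continuous monotonic sweep.}
\medskip

For the lower bound, note that $\theta_f\leq\pi/4$, so $T_\varepsilon\geq\ln[1/(2\varepsilon)]\geq\frac12\ln(1/\varepsilon)$ in Eq. (\ref{sandwich}). Also, the polar angle of the Bloch vector changes at rate at most $\Omega$, and it must change by at least $\pi-2\theta_f-2\arcsin\sqrt\varepsilon\geq\pi/6$.

We finish with the problem for which the RC protocol was devised \cite{Roland02}, the search for one marked state $|m\rangle$ among $N\geq2$. The Hamiltonian is $(1-\lambda)(I-|\psi_0\rangle\langle\psi_0|)+\lambda(I-|m\rangle\langle m|)$, where $|\psi_0\rangle$ is the uniform superposition and $0\leq\lambda\leq1$. In the plane of these two states it reduces, up to a multiple of the identity, to our model with
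\begin{equation}
\Omega=\frac{1}{\sqrt N},\qquad\Delta=(2\lambda-1)\sqrt{1-\frac1N},\qquad g_m=1 .
\end{equation}
The shortest run time for which a schedule has failure probability at most $\varepsilon\leq1/4$, in that run and in every slower one, is therefore of order $\sqrt N+\ln(1/\varepsilon)$. A continuous monotonic schedule achieves this order. For comparison, the RC schedule needs a time of order $\sqrt{N/\varepsilon}$ for the same guarantee, by Eq. (\ref{RC}).

\section{Conclusion}
\label{sec:conclusion}

We have shown that, for a two-level system with detuning control, the design of sweeps by nonnegative windows can be made exact while keeping the sweep monotonic. With an unbounded detuning this yields one profile which is perfect for all durations above $2\pi/\Omega$. With a finite symmetric range it yields the exact minimax error in the rescaled time, and a cost of accuracy which is added to the cost $1/\Omega$ of crossing the resonance instead of multiplying it. The robustness obtained concerns the duration, or equivalently a common scale factor of the two fields. We make no claim about independent errors in $\Omega$ or $\Delta$, for which monotonicity has known limitations \cite{Zhuang21}. The best threshold in the interval $[7\pi/(6\Omega),2\pi/\Omega]$ remains to be found.

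\section*{Appendix}

We prove Eq. (\ref{lower}). Set $\Omega=1$. By the first part of Result 3 the sweep is complete, and $P(\xi)=0$ for all $\xi$ in some interval $[1,\xi']$. We may assume that $t_0\leq\pi+1$, since otherwise there is nothing to prove.

We first turn the hypothesis into an integral condition. For $\xi$ in this interval, let $\psi_\xi(t)$ be the state given by Eq. (\ref{AB}), and let $\psi=\psi_1$. Let $\chi_\xi$ be the angle between the Bloch vector and the field. Precession does not change this angle, and turning the field by $d\theta$ changes it by at most $|d\theta|$. Since it vanishes at both ends,
\begin{equation}
\label{cap}
\chi_\xi\leq\min\{\theta,\pi-\theta\}.
\end{equation}
In particular the Bloch vector stays in the hemisphere $s_x\geq0$. Expanding in the adiabatic basis, we also get
\begin{equation}
\label{detbound}
|\det(\psi,H\psi_\xi)|\leq\frac{1}{2\sin\theta}\sin\frac{\chi_1+\chi_\xi}{2}\leq\frac12 .
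\end{equation}
Because $H$ is traceless, $\det(\psi,\psi_\xi)$ has time derivative $-i(\xi-1)\det(\psi,H\psi_\xi)$. This determinant tends to zero at both ends, so $\int_0^{t_0}\det(\psi,H\psi_\xi)\,dt=0$ for $1<\xi\leq\xi'$. The state $\psi_\xi(t)$ is continuous in $\xi$, and Eq. (\ref{detbound}) allows us to let $\xi\downarrow1$. For any constant phase of $\psi$, the function $J=\mathrm{Re}[2i\det(\psi,H\psi)]$ thus satisfies
\begin{equation}
\label{J}
|J|\leq1,\qquad\int_0^{t_0}J\,dt=0 .
\end{equation}

Let $\beta$ be the angle between the Bloch vector and the south pole, so that $\beta(0)=0$ and $\beta(t_0)=\pi$. Let $t_4$ be the first time with $\beta=\pi$, and $t_1$ the last time before $t_4$ with $\beta=0$. Let $t_2$ and $t_3$ be the first and last times in $(t_1,t_4)$ with $\beta=\pi/2$. On $(t_1,t_4)$ we write
\begin{equation}
\psi=e^{-i\gamma/2}\left(e^{i(\varphi-\pi/2)/2}\sin\frac\beta2,\;e^{-i(\varphi-\pi/2)/2}\cos\frac\beta2\right)^T .
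\end{equation}
Then $s_x=\sin\beta\sin\varphi$, so we can take $0\leq\varphi\leq\pi$. We fix the constant phase by $\gamma(t_2)=0$. The Schr\"odinger equation, together with $\det(\psi,H\psi)=i\det(\psi,\dot\psi)$, gives
\begin{equation}
\label{angles}
\dot\beta=\cos\varphi,\qquad\dot\gamma=\frac{\sin\varphi}{\sin\beta},\qquad J=\dot\beta\cos\gamma+\dot\varphi\sin\beta\sin\gamma .
\end{equation}

On $(t_1,t_2)$ put $r=\tan(\beta/2)\leq1$ and $v=1-\cos\varphi$, and define
\begin{equation}
G=2r(1-\cos\gamma)-\varphi\sin\beta\sin\gamma .
\end{equation}
From Eq. (\ref{angles}) we find
\begin{equation}
\label{calibration}
J+\dot G-7\dot\beta+6=C_0+C_1(1-\cos\gamma)+C_2\sin\gamma,
\end{equation}
where
\begin{equation}
\eqalign{C_0=6v-\varphi\sin\varphi,\qquad C_1=r^2\cos\varphi+\varphi\sin\varphi,\cr
C_2=\left(r^2+\frac{2r^2}{1+r^2}\right)\sin\varphi+\cos\beta\,(\sin\varphi-\varphi\cos\varphi).}
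\end{equation}
We show that the right-hand side of Eq. (\ref{calibration}) is nonnegative. For $v=0$ it equals $r^2(1-\cos\gamma)$. For $v>0$ we regard it as a quadratic form in $\cos(\gamma/2)$ and $\sin(\gamma/2)$, so it suffices that $C_0>0$ and $C_0(C_0+2C_1)\geq C_2^2$. Since $0\leq\varphi\sin\varphi\leq2v$, we have $4v\leq C_0\leq6v$, and
\begin{equation}
\fl C_0(C_0+2C_1)=36v^2-\varphi^2\sin^2\varphi+2r^2C_0(1-v)\geq20v^2+8r^2v .
\end{equation}
On the other hand, $\sin\varphi-\varphi\cos\varphi=\int_0^\varphi x\sin x\,dx$ lies in $[0,\varphi v]$, so $0\leq C_2\leq2r\sin\varphi+\varphi v$. Using $\sin^2\varphi\leq2v$, we obtain
\begin{equation}
C_2^2\leq8r^2v+(8+\pi^2)v^2\leq8r^2v+20v^2,
\end{equation}
as required. Since $G$ vanishes at both ends of $(t_1,t_2)$, integration of Eq. (\ref{calibration}) gives
\begin{equation}
\label{first}
\int_{t_1}^{t_2}J\,dt\geq\frac{7\pi}{2}-6(t_2-t_1).
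\end{equation}

The substitution $t\to-t$, $\beta\to\pi-\beta$, $\gamma\to-\gamma$ leaves Eq. (\ref{angles}) unchanged, so the same argument applies on $(t_3,t_4)$. Now there is a boundary term $G=2(1-\cos\gamma)+\varphi\sin\gamma$ at $t_3$. By Eq. (\ref{angles}), the point with polar angle $\beta$ and azimuth $\gamma$ moves on the unit sphere with unit speed. Hence $2|\sin[\gamma(t_3)/2]|\leq d$, where $d=t_3-t_2$. The intervals $(t_1,t_2)$ and $(t_3,t_4)$ each have length at least $\pi/2$, so $d\leq t_0-\pi\leq1$. The boundary term is thus at most $d^2+\pi d\leq(1+\pi)d$, and
\begin{equation}
\label{second}
\int_{t_3}^{t_4}J\,dt\geq\frac{7\pi}{2}-6(t_4-t_3)-(1+\pi)d .
\end{equation}
The rest of $(0,t_0)$ has total length $\ell\geq d$, and $J\geq-1$ there. Adding this contribution to Eqs. (\ref{first}), (\ref{second}) and using Eq. (\ref{J}), we get
\begin{equation}
0\geq7\pi-6(t_0-\ell)-(2+\pi)\ell\geq7\pi-6t_0,
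\end{equation}
which is Eq. (\ref{lower}).

\end{document}
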